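# A Short Proof of the Convergence Rate of Adversary-Resilient Distributed Estimation with Intermittent and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server can estimate the mean of a random vector from sporadic scalar measurements even when some of its workers are adversarial. Thoppe et al. [2024] showed that a sign-based algorithm for this task converges at rate $O(1/\sqrt n)$, with a factor $O(\sqrt N)$ for $N$ workers. The existing proofs treat the update as a corrupted and biased subgradient of the true loss, and need separate lemmas for the corruption and the bias. We give a proof in which neither quantity appears. Each update is an unbiased subgradient step for the $\ell_1$ loss defined by the server's current data, corrupted entries included, and the triangle inequality relates that loss to the true one. The proof is self-contained and recovers the original explicit constant wherever that constant is positive and finite. It also gives a valid bound on the rest of the parameter range.

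## 1 Introduction

In many distributed estimation problems, a central server must combine measurements from workers that it cannot fully trust. The usual defenses are robust aggregation [Blanchard et al., 2017, Yin et al., 2018] and redundant computation [Chen et al., 2018]. Both rely on many workers reporting comparable quantities together. This is unrealistic in network tomography [Vardi, 1996], where each worker monitors its own path and reports only occasionally.

For such problems, Ganesh et al. [2023], building on Fawzi et al. [2014], proposed an algorithm that hears from one worker at a time. They proved its almost sure convergence. Thoppe et al. [2024, Theorem 2.3] then obtained an explicit $O(1/\sqrt n)$ rate, and Roy et al. [2026] considered further stepsizes and synchronous updates.

Both rate analyses take the true loss as their reference. They split the update into a corrupted subgradient, a bias and a martingale difference. The first part is compared with an ideal subgradient through a lemma on ratios of $\ell_1$ norms. The bias is handled by a case analysis for differences of sign functions, which goes back to Ganesh et al. [2023, Lemma 2].

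Our contribution is to remove this decomposition and the lemmas that support it. We take as reference the loss $N^{-1}\|Ax-y_k\|_1$, where $y_k$ is the vector that the server holds at time $k$. The adversaries can change this loss, but they cannot bias the algorithm's subgradient of it. The usual subgradient inequality therefore applies unchanged. What remains is a deterministic comparison of two $\ell_1$ losses, in which no sign function occurs.

The ingredients are classical. The subgradient inequality for time-varying losses is from Zinkevich [2003], and the tail averaging follows Nemirovski et al. [2009]. The comparison of losses is the standard argument for $\ell_1$ decoding [Candès and Tao, 2005, Fawzi et al., 2014]. Our version is closest to that of Karmalkar and Price [2019, proof of Theorem 1.1], who apply it at a minimizer. Ganesh et al. [2023] and Roy et al. [2026] already describe each update as a subgradient step for one residual, although their analyses proceed through the decomposition above. What we add is the observation that these ingredients suffice for the whole theorem.

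## 2 Setup, algorithm, and main result

**Setup:** Let $X\in\mathbb R^d$ be a random vector with mean $\mu$. Let $A\in\mathbb R^{N\times d}$, $N>d$, be a known matrix with rows $a_j^\top$, and put $Y=AX$. Worker $j\in[N]$ can sample $Y(j)$. A fixed unknown set $\mathcal A\subseteq[N]$ of at most $m$ workers is adversarial. The estimation error is measured by
$$f(x):=N^{-1}\|A(x-\mu)\|_1,\qquad\text{so that } f\ge 0 \text{ and } f(\mu)=0.$$

**Algorithm:** The server starts from $x_0\in\mathcal X$ and $y_0=0$. At time $k\ge0$, it picks $j_{k+1}\in[N]$ uniformly and independently of the history $\mathcal F_k$, which determines $x_k$ and $y_k$. That worker reports a real number $Y_{k+1}$. An honest worker reports a fresh independent sample of $Y(j_{k+1})$, while an adversary may report anything. The updates are
$$x_{k+1}=\Pi_{\mathcal X}(x_k-\alpha_kv_k),\qquad v_k:=a_{j_{k+1}}\operatorname{sign}\big(a_{j_{k+1}}^\top x_k-y_k(j_{k+1})\big),\tag{1}$$
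$$y_{k+1}(j)=y_k(j)+\beta_k\big[NY_{k+1}\mathbb 1\{j_{k+1}=j\}-y_k(j)\big],\qquad j\in[N].\tag{2}$$
Here $\Pi_{\mathcal X}$ is the Euclidean projection and $\operatorname{sign}(0)=0$.

**Main result:** The assumptions are those of Thoppe et al. [2024].

- $\mathcal A_1$. ***Target vector***: $|\mathbb EX(\ell)|\le\bar\mu$ and $\operatorname{Var}X(\ell)\le\bar\sigma^2$ for all $\ell\in[d]$.
- $\mathcal A_2$. ***Observation matrix***: $\sum_{j\notin S}|a_j^\top x|>\sum_{j\in S}|a_j^\top x|$ whenever $x\ne0$ and $|S|=m$.
- $\mathcal A_3$. ***Stepsize***: $\alpha_k=1/\sqrt{k+1}$ and $\beta_k=1/(k+1)$.
- $\mathcal A_4$. ***Projection set***: $\mathcal X$ is compact and convex, and contains $\mu$.

With $\|\cdot\|$ the Euclidean norm, let $\bar A:=\max_j\|a_j\|$, $D:=\max_{x\in\mathcal X}\|x-x_0\|$, and
$$\eta:=\min_{|S|=m}\ \min_{\|x\|=1}\frac1N\Big(\sum_{j\notin S}|a_j^\top x|-\sum_{j\in S}|a_j^\top x|\Big).$$
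By $\mathcal A_2$ and compactness of the sphere, $\eta>0$. Further, let
$$K:=1+\frac{2m\bar A}{N\eta},\qquad C_y:=\bar A\sqrt{d(\bar\sigma^2+\bar\mu^2)},\qquad \rho:=\frac{N-m}{\sqrt N},\qquad \tilde x_i^n:=\frac{\sum_{k=i}^n\alpha_kx_k}{\sum_{k=i}^n\alpha_k}.$$

**Theorem 2.1 (Main result).** *Suppose $\mathcal A_1$–$\mathcal A_4$ hold. For $n\ge1$ and $j\notin\mathcal A$,*
$$\mathbb E|y_n(j)-\mathbb EY(j)|\le\sqrt N\,\frac{C_y}{\sqrt n}.\tag{3}$$
*For $n\ge2$, $r\in(0,1)$ and $i=\lceil rn\rceil$,*
$$0\le\mathbb Ef(\tilde x_i^n)\le\frac{2K}{3(1-r)\sqrt n}\Big[4D^2+(4\rho C_y+\bar A^2)\ln\frac er\Big].\tag{4}$$
*In particular, if $N\ge4$, $m\le N/2$ and $r<1/2$, then*
$$\mathbb Ef(\tilde x_i^n)\le\frac{N-m}{\sqrt N}\,\frac{C_x}{\sqrt n},\qquad C_x:=\frac{K\big(4D^2-(4C_y+\bar A^2)\ln r\big)}{4-2\sqrt{2r+3}}.\tag{5}$$

**Remark 2.2.** Bounds (3) and (5) are Theorem 2.3 of Thoppe et al. [2024], with the same constants. There, (5) is stated for all $r\in(0,1)$. However, $C_x$ is undefined at $r=1/2$ and negative for $r>1/2$, so (5) cannot hold on that range. Bound (4) gives the intended rate for every $r$.

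**Remark 2.3.** Roy et al. [2026, Theorem 2.1(3)] state a variant of (4) in which $K$ multiplies only the $D^2$ term. Section 4 shows that this variant is false as printed. Once $K$ multiplies every term, their bound for this algorithm follows from (4), because $\ln(e/r)\le3\ln(2/r)$.

## 3 Proof of our main result

We begin with $(y_n)$, where the argument is the usual one for a sample mean, as in Thoppe et al. [2024].

*Proof of (3).* By (2), $y_n(j)$ is the average of $NY_k\mathbb 1\{j_k=j\}$ over $1\le k\le n$. For honest $j$, these variables are IID with mean $\mathbb EY(j)$ and second moment
$$N\,\mathbb E[Y(j)^2]\le N\bar A^2\,\mathbb E\|X\|^2\le NC_y^2.$$
Thus $y_n(j)$ has variance at most $NC_y^2/n$, and the Cauchy–Schwarz inequality gives (3). ∎

We now turn to $(x_n)$. Fix a set $S\supseteq\mathcal A$ with $|S|=m$, and let
$$F_k(x):=N^{-1}\|Ax-y_k\|_1,\qquad e_k:=y_k-A\mu.$$

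*Proof of (4).* **The algorithm descends on $F_k$.** Averaging (1) over the uniform index $j_{k+1}$ shows that $\mathbb E[v_k\mid\mathcal F_k]$ is a subgradient of $F_k$ at $x_k$, whatever the value of $y_k$. Hence
$$\mathbb E[v_k^\top(x_k-\mu)\mid\mathcal F_k]\ge F_k(x_k)-F_k(\mu).$$
The right side is bounded, since $F_k$ is $\bar A$-Lipschitz and $\|x_k-\mu\|\le2D$. Put $E_k:=\frac12\mathbb E\|x_k-\mu\|^2\le2D^2$. The projection is nonexpansive and fixes $\mu$, and $\|v_k\|\le\bar A$. Expanding $\|x_k-\mu-\alpha_kv_k\|^2$ therefore gives
$$\alpha_k\,\mathbb E[F_k(x_k)-F_k(\mu)]\le E_k-E_{k+1}+\tfrac12\alpha_k^2\bar A^2.\tag{6}$$

**The loss $F_k$ controls $f$.** Let $u:=A(x_k-\mu)$ and
$$G:=\sum_{j\notin S}|u(j)|-\sum_{j\in S}|u(j)|\ \ge\ N\eta\|x_k-\mu\|.$$
Then $Nf(x_k)=G+2\sum_{j\in S}|u(j)|\le G+2m\bar A\|x_k-\mu\|\le KG$. By the triangle inequality, $|u(j)-e_k(j)|-|e_k(j)|$ is at least $-|u(j)|$ and also at least $|u(j)|-2|e_k(j)|$. Summing the first bound over $S$ and the second over its complement yields
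$$\frac{f(x_k)}K\le\frac GN\le F_k(x_k)-F_k(\mu)+\frac2N\sum_{j\notin S}|e_k(j)|.\tag{7}$$

**Summation.** The $N-m$ workers outside $S$ are honest. By (3), the last term of (7) has mean at most $2\rho C_y/\sqrt k$. Combine this with (6) and $\alpha_k\le1/\sqrt k$, sum over $i\le k\le n$, and use the convexity of $f$:
$$\frac1K\Big(\sum_{k=i}^n\alpha_k\Big)\mathbb Ef(\tilde x_i^n)\le2D^2+\Big(2\rho C_y+\frac{\bar A^2}2\Big)\sum_{k=i}^n\frac1k.$$
Since $rn\le i<rn+1$ and $n\ge2$,
$$\sum_{k=i}^n\frac1k\le1+\ln\frac ni\le\ln\frac er,\qquad \sum_{k=i}^n\alpha_k\ge\frac{(1-r)n}{\sqrt{n+1}}\ge\frac34(1-r)\sqrt n.$$
This proves (4). ∎

*Proof of (5).* The extra hypotheses give $\rho\ge1$ and $\ln(1/r)>2/3$, so $\ln(e/r)\le\frac52\ln(1/r)$. The right side of (4) is therefore at most
$$\frac{\rho K\big(4D^2-(4C_y+\bar A^2)\ln r\big)}{0.6\,(1-r)\sqrt n}.$$
Squaring shows that $\sqrt{2r+3}\ge1.7+0.3r$. Hence $0<4-2\sqrt{2r+3}\le0.6\,(1-r)$, and (5) follows. ∎

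**Remark 3.1.** Inequality (6) makes no distinction between honest and adversarial workers, and (7) does not use the algorithm. The discontinuity of the sign function causes no difficulty because we never compare the signs produced by two different data vectors.

## 4 An illustration

The following example justifies Remark 2.3 and plays no part in the proof above. It shows that the factor $K$ in (4) is needed even when $D$ and $C_y$ are negligible.

**Proposition 4.1.** *Let $m\ge1$, $d=1$, $N=2m+1$, $a_j=1$ for all $j$, and $X\equiv0$. Take $\mathcal X=[0,D]$ with $0<D<1$, and $x_0=0$. Suppose that $m$ adversaries always report $1$. Then $\bar A=1$, $K=2m+1$ and, for every $r\in(0,1)$,*
$$\liminf_{n\to\infty}\sqrt n\,\mathbb Ef(\tilde x_{\lceil rn\rceil}^n)\ge m.$$

*Proof.* Here $\eta=1/N$, which gives $K$, and $f(x)=x$ on $\mathcal X$. The honest coordinates of $y_k$ are zero, and the adversarial ones tend to $1$ almost surely. Thus, almost surely, for all large $k$,
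$$x_{k+1}=\Pi_{\mathcal X}(x_k+\alpha_k\xi_k),$$
where $\xi_k=1$ if $j_{k+1}\in\mathcal A$ and $\xi_k=-1$ otherwise. The $\xi_k$ are IID, with $\mathbb P(\xi_k=1)=m/N$.

Fix $T$, and take $k$ so large that $T\alpha_{k-T}\le D$. For $t\le T$, restart this monotone recursion from $0$ at time $k-t$. The restarted path is never clipped from above before time $k$. By comparison, with probability tending to one,
$$x_k\ge\max_{0\le t\le T}\sum_{s=k-t}^{k-1}\alpha_s\xi_s.$$
Now $x_k\ge0$ always, and $\alpha_s/\alpha_k\to1$ uniformly on this window. So $\liminf_k\mathbb Ex_k/\alpha_k$ is at least the expected maximum of a $T$-step random walk with increments $\xi_s$. By the gambler's ruin formula, this expectation increases to $\sum_{\ell\ge1}(m/(m+1))^\ell=m$ as $T\to\infty$. The claim follows because $\alpha_k\ge\alpha_n$ for $k\le n$ and $\sqrt n\,\alpha_n\to1$. ∎

In our notation, Roy et al. [2026, Theorem 2.1(3)] bound $\sqrt n\,\mathbb Ef(\tilde x_i^n)$ by
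$$\frac{4KD^2+(2\bar A^2+8\rho C_y)\ln(2/r)}{1-r}.$$
In the example, $D$, $\bar\mu$ and $\bar\sigma$ can be arbitrarily small. For $r=1/2$, this expression then approaches $4\ln4<6$, which contradicts Proposition 4.1 when $m=6$.

## 5 Conclusions and future directions

The rate theorem of Thoppe et al. [2024] follows from one subgradient inequality and one application of the triangle inequality, once progress is measured in the loss that the server actually sees.

The result concerns tail averages in expectation and requires a compact projection set. Since (7) holds on every sample path and for any algorithm, it may also be useful for high-probability bounds and for other online methods.
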